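# Sharp Exponential Bounds on the Map Error of a Guaranteed Performance Observer for SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashim's observer for Simultaneous Localization and Mapping (SLAM) confines its innovation to a prescribed funnel, estimates a constant velocity bias, and recovers the map up to a rigid transformation. Sharp asymptotic bounds on the resulting map error are derived here. They assume bounded motion, exact measurements of non-collinear features, equal feature weights, a common symmetric funnel, and a mild gain condition. Let $B$ bound the bias, let $\gamma$ be the scalar adaptation gain, and let $r$ bound the distance from the feature centroid to the origin. Without noise, and with exact initial pose and map, the worst final error $\Delta$ of the map centroid satisfies $\Delta\sim r(\exp(\theta B/\gamma)-1)$ as $r\to\infty$. It also satisfies $\ln\Delta\sim\theta B/\gamma$ as $\gamma\to0$, even for $r=0$. A vehicle that only turns on the spot attains both laws. Furthermore, bias convergence survives velocity noise of size $o(t^{-1/2})$, while the largest bias error that translational noise of size $Nt^{-1/2}$ can sustain is exactly $GN^2$. The constants $\theta$ and $G$ are explicit.

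## I. Introduction

A vehicle without absolute positioning must build a map and locate itself in that map at the same time. Its measurements do not change when the vehicle and the features undergo a common rigid transformation. Convergence theorems for SLAM therefore allow the pose error to tend to an unspecified constant. When the vehicle starts from a known pose, that constant is the error of the delivered map, and its size matters.

Geometric observers for SLAM were developed in [1], [2], following gradient-like pose observers such as [3]. The closest work is that of Hashim [4], who combined this approach with prescribed performance functions [5]. For noise-free measurements, Theorem 1 of [4] states that the innovation and the bias error vanish and that the pose error converges. The same form of pose correction appears in [6], and a stochastic design with leakage is given in [7]. Recent landmark-inertial observers also converge up to a change of frame [8], [9]. For extended Kalman filters, inconsistency and dependence on the frame are studied in [10], [11]. To our knowledge, the literature gives neither the size of the limiting error in [4] nor the noise decay that its theorem tolerates.

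This work determines both, under Assumptions 1 and 2 below. The worst-case map error is exponential in the ratio of bias to adaptation gain, although the innovation never leaves its funnel. The noise threshold is $t^{-1/2}$, and the gain at the threshold is quadratic. The second result contrasts with the classical robustness of persistently excited adaptive systems to small disturbances [12], because the regressor here has full rank at every instant.

Both effects have the same cause, which can be described informally. The pose correction rotates the estimate about the inertial origin. At distance $\rho$ from the origin, a rotation rate $\beta/\rho$ cancels a transverse bias error $\beta$, so that error is learned very slowly. Meanwhile, a small radial component of the same error pushes the map outward. Each doubling of $\rho$ then consumes only a fixed amount of bias error.

Section II fixes the notation and Section III formulates the problem. Section IV proves the bounds and shows that a body-frame correction removes the exponential growth. Section V evaluates the constants, and Section VI concludes.

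## II. Preliminaries and Math Notation

The Euclidean norm is $|\cdot|$, the coordinate vectors are $\mathbf i,\mathbf j,\mathbf k$, and $[y]_\times v=y\times v$. A pose $T\in\mathbb{SE}(3)$ has attitude $R$ and position $P$. For $U=(\Omega,V)\in\mathbb R^6$, the equation $\dot T=T[U]_\wedge$ means $\dot R=R[\Omega]_\times$ and $\dot P=RV$. Subscripts $\Omega$ and $V$ select the two halves of a vector in $\mathbb R^6$. Omitting a feature index denotes the stacked vector or block diagonal matrix.

The following data, introduced in Section III, are fixed: the gains $k_p,k_w$, the funnel, the feature configuration up to translation, the motion bound $D$, and an arbitrary upper bound on $\gamma$. Unless stated otherwise, positive constants $C,c$ depend only on these data. They may change from line to line.

## III. Problem Formulation

The vehicle observes fixed features $p_1,\dots,p_n$ with centroid $p_0$. Its kinematics and measurements are
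$$
\dot T=T[U]_\wedge,\qquad y_i=R^\top(p_i-P),\qquad U_m=U+b+n_U,
$$
where the bias $b$ is constant and $U,n_U$ are piecewise continuous.

**Assumption 1.** The features are not collinear, and $|\Omega|,|V|,|P-p_0|\le D$ at all times, where $D>0$.

Let $\hat T,\hat p_i,\hat b$ be the estimates and let $\hat p_0$ be the centroid of the $\hat p_i$. Put $\tilde b=b-\hat b$ and $\tilde T=\hat TT^{-1}$. For a funnel of half-width $a(t)$, the innovation and its transformation in [4] are
$$
e_i=\hat p_i-\hat Ry_i-\hat P,\qquad E_{i,k}=\operatorname{artanh}\frac{e_{i,k}}{a},\qquad \Lambda_i=\operatorname{diag}_k\frac{a}{a^2-e_{i,k}^2}.
$$

**Assumption 2.** In the notation of [4], $\Gamma/\alpha_i=\gamma>0$ is a scalar independent of $i$, and $k_p,k_w>0$. All components share the symmetric funnel $a=\bar\delta\xi$, that is,
$$
a(t)=a_\infty+(a_0-a_\infty)\lambda(t),\qquad \lambda(t)=\exp(-\ell t),
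$$
with $a_0\ge a_\infty>0$ and $\ell>0$. Moreover, $q:=\ell(a_0-a_\infty)/(2k_p)<1$.

The gain condition used in the proof in [4] is the stronger requirement $q<1/2$.

Define $s_i=\Lambda_iE_i$, $K_i=k_p(I+\Lambda_i^{-2})$, $M_i=[-[y_i]_\times,\ I]$, and
$$
F=\sum_i s_i,\qquad \tau=\sum_i(\hat Ry_i+\hat P)\times s_i,\qquad
z=\sum_iM_i^\top\hat R^\top s_i=\begin{bmatrix}\hat R^\top(\tau-\hat P\times F)\\ \hat R^\top F\end{bmatrix}.
$$
With its adjoint matrices multiplied out, the observer of [4] is
$$
\dot{\hat T}=\hat T[U_m-\hat b-W]_\wedge,\qquad \dot{\hat p}_i=-K_is_i,\qquad \dot{\hat b}=-\gamma z, \tag{1}
$$
$$
W=-k_w\begin{bmatrix}\hat R^\top\tau\\ \hat R^\top(F-\hat P\times\tau)\end{bmatrix}. \tag{2}
$$

A *run* is a solution of (1)–(2) under Assumptions 1 and 2 with all $|e_{i,k}(0)|<a_0$. It is *exactly initialized* if $\hat T(0)=T(0)$, $\hat p_i(0)=p_i$ and $\hat b(0)=0$. For fixed $B>0$, define
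$$
\Delta(r,\gamma)=\sup|\hat p_0(\infty)-p_0|,
$$
where the supremum is over exactly initialized runs with $n_U=0$, $|b|\le B$ and $|p_0|\le r$. In particular, $\Delta(0,\gamma)$ is the supremum of $|P_c|$, where $P_c$ is the limiting position error in [4, Theorem 1].

The results involve the constants
$$
\kappa=\frac{k_p(1+a_\infty^2)}{n},\qquad m=k_w+\kappa,\qquad h=\sqrt{\frac m{k_w}},
$$
$$
\theta=\frac{\kappa}{2h},\qquad G=\frac{3\sqrt3}{8}\,\frac{\kappa\sqrt{k_w}}{m^{3/2}}.
$$

## IV. Limits of the Guaranteed Performance

### A. Dissipation Inequalities

Stack the $M_i$ into $M\in\mathbb R^{3n\times6}$. By Assumption 1, $M$ ranges over a compact set of matrices of full column rank and has bounded derivative. Hence $M^+=(M^\top M)^{-1}M^\top$ and its derivative are bounded. Define $\mathcal L$, $f\ge0$ and $x$ by
$$
\mathcal L=\frac{|E|^2}2+\frac{|\tilde b|^2}{2\gamma},\qquad mf^2=s^\top Ks+k_w|F|^2,\qquad x=M^+\operatorname{col}_i(\hat R^\top e_i).
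$$
Up to a factor, $\mathcal L$ is the Lyapunov function of [4]. The definitions give
$$
|x|+|e|\le C\min(1,|E|),\qquad c|s|\le f\le C|s|,
$$
$$
|E|+|z|+|\dot{\hat p}_0|\le Cf,\qquad |\hat P-\hat p_0|\le C.
$$

**Lemma 1.** *Every run exists for all time, stays in the funnel, and satisfies*
$$
|F|\le f+Cf^2,\qquad |\dot{\hat p}_0+\kappa F|\le C(f^2+\lambda^2), \tag{3}
$$
$$
\dot{\mathcal L}\le-(1-q\lambda)mf^2-k_w|\tau|^2-z^\top n_U, \tag{4}
$$
$$
|\dot x+\tilde b-W|\le C\big((1+|\tilde b|)f+|\tau|+|n_U|\big). \tag{5}
$$

*Proof.* The diagonal entries of $K$ are $k_p(1+(a^2-e_{i,k}^2)^2/a^2)$. They lie between $n\kappa-Cf$ and $n\kappa+C\lambda$, which gives the second part of (3). They also give $\kappa|F|^2\le n\kappa|s|^2\le s^\top Ks+Cf^3$, and the first part follows.

Since $\dot y_i=-M_iU$,
$$
\dot e_i=-K_is_i-\hat RM_i(\tilde b+n_U-W). \tag{6}
$$
Using $\dot{\tilde b}=\gamma z$ and $z^\top W=-k_w(|\tau|^2+|F|^2)$, one obtains
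$$
\dot{\mathcal L}=-mf^2-k_w|\tau|^2-z^\top n_U-(\dot a/a)s^\top e.
$$
The last term is at most $|\dot a|E^\top\Lambda E\le q\lambda\,s^\top Ks$, because $\Lambda^2+I\succeq2\Lambda$. This proves (4).

For (5), differentiate $x$ using (6). The angular velocity of $\hat R$ has norm at most $D+|\tilde b|+|n_U|+k_w|\tau|$, and $|e|\le C\min(1,f)$.

Finally, (4) implies $\dot{\mathcal L}\le-cf^2+C|n_U|^2$. Thus $E$ and $\tilde b$ are bounded on finite intervals, and so are $s$, $\hat p_i$ and $\hat P$. ∎

Adding a cross term to obtain a strict Lyapunov function is a standard device [13]. The state-dependent weight in the next lemma is chosen to preserve the sharp constants.

**Lemma 2.** *For each $\varepsilon\in(0,1/2]$ there are $t_\varepsilon,C_\varepsilon$ with the following property. On an interval in $[t_\varepsilon,\infty)$, let $\rho$ be locally Lipschitz with*
$$
\rho\ge|\hat P|,\qquad \rho\ge C_\varepsilon(1+|\tilde b|),\qquad |\dot\rho|\le1+\kappa f+|\dot{\hat p}_0|.
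$$
*Then $\mathcal V=\mathcal L+2\tilde b^\top x/(k_w\rho^2)$ satisfies $|\mathcal V-\mathcal L|\le\varepsilon\mathcal L$ and, almost everywhere,*
$$
\dot{\mathcal V}\le-(1-\varepsilon)\Big(mf^2+\frac{2\gamma\mathcal V}{k_w\rho^2}\Big)-z^\top n_U+\varepsilon|n_U|^2. \tag{7}
$$

*Proof.* Since $|\tilde b||E|\le\sqrt\gamma\,\mathcal L$, one has $|\mathcal V-\mathcal L|\le C\mathcal L/\rho^2$. Put $\zeta=|\tilde b|/\rho$. Equation (2) gives $|W|\le k_w\rho|\tau|+C(f+|\tau|)$, and also $|\dot\rho||x|\le Cf$. By (5), the derivative of the cross term is at most
$$
-\frac{2\zeta^2}{k_w}+2\zeta|\tau|+C\,\frac{1+|\tilde b|}{\rho}\big(f^2+|\tau|^2+\zeta^2+|n_U|^2\big).
$$
Add (4) and use
$$
-k_w|\tau|^2+2\zeta|\tau|-\frac{2\zeta^2}{k_w}=-k_w\Big(|\tau|-\frac\zeta{k_w}\Big)^2-\frac{\zeta^2}{k_w}.
$$
This quadratic form is negative definite. For large $C_\varepsilon$ and $t_\varepsilon$, an arbitrarily small fraction of it and of $-mf^2$ absorbs the remainders in $f,\tau,\zeta$. The bound $2\gamma\mathcal V/\rho^2\le(1+C/\rho^2)(\zeta^2+Cf^2/\rho^2)$ then yields (7). ∎

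### B. The Limiting Map Error

In this subsection constants may also depend on $B$. They remain independent of $r$ and $\gamma$.

**Theorem 1.** *Consider the observer (1)–(2) under Assumptions 1 and 2, with $n_U=0$. Fix $B>0$.*

1. *On every run, $E$ and $\tilde b$ tend to zero exponentially, at a rate depending on the run, and $\tilde T$ and the $\hat p_i$ converge. For each $\varepsilon>0$,*
$$
\Delta(r,\gamma)\le\Big(r+\frac{C_\varepsilon}\gamma\Big)\Big(\exp\Big((1+\varepsilon)\frac{\theta B}\gamma+\varepsilon\Big)-1\Big). \tag{8}
$$
2. *For every fixed $\gamma$,*
$$
\lim_{r\to\infty}\frac{\Delta(r,\gamma)}r=\exp\Big(\frac{\theta B}\gamma\Big)-1.
$$
3. *For every fixed $r\ge0$,*
$$
\lim_{\gamma\to0}\gamma\ln\Delta(r,\gamma)=\theta B.
$$

*Both limits are unchanged if the vehicle must remain at $p_0$ and $b_\Omega=0$.*

Item 1 includes boundedness of $\hat P$, which the convergence argument in [4] uses implicitly.

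*Proof.* **Step 1: upper bounds.** Suppose that $2\gamma\mathcal L(0)\le B^2$. Every run satisfies this for some $B$. By (4), $\mathcal L$ is nonincreasing, $|\tilde b|\le B$, and $\int_0^\infty f^2\le C/\gamma$.

Apply Lemma 2 with $\rho=C'_\varepsilon/\gamma+|\hat p_0|$ and $C'_\varepsilon$ large. The arithmetic–geometric mean inequality gives
$$
\dot{\mathcal V}\le-2(1-\varepsilon)\frac{hf}{\rho}\sqrt{2\gamma\mathcal V},
\qquad\text{so}\qquad
\frac{\kappa f}\rho\le-\frac{\theta}{(1-\varepsilon)\gamma}\frac d{dt}\sqrt{2\gamma\mathcal V}
$$
for $t\ge t_\varepsilon$. If $\mathcal V$ reaches zero, both $\mathcal V$ and $f$ remain zero.

By (3), $|\dot{\hat p}_0|\le\kappa f+C(f^2+\lambda^2)$. Both $\int_0^{t_\varepsilon}f$ and $\int_0^\infty(f^2+\lambda^2)$ are $O(1/\gamma)$. Their contribution to $\int|\dot{\hat p}_0|/\rho$ is therefore below $\varepsilon$ when $C'_\varepsilon$ is large. After renaming $\varepsilon$ and the constant, for every $t\ge0$,
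$$
\int_t^\infty\frac{|\dot{\hat p}_0|}{C_\varepsilon/\gamma+|\hat p_0|}\le(1+\varepsilon)\frac\theta\gamma\sqrt{2\gamma\mathcal L(t)}+\varepsilon. \tag{9}
$$
Hence $\hat p_0$ and $\hat P$ are bounded, and (7) gives exponential decay of $\mathcal L$. Then $s$, $W$, $\dot{\hat p}_i$ and $\dot{\tilde T}=\hat T[\tilde b-W]_\wedge T^{-1}$ decay exponentially, so the limits exist.

On an exactly initialized run, $|\hat p_0(t)|\le r+\int_0^t|\dot{\hat p}_0|$. Substituting this into (9) and integrating proves (8). The upper bounds in items 2 and 3 follow.

**Step 2: a turning maneuver.** Keep the vehicle at $p_0$, so that $V=0$ and $\sum_i y_i=0$. Write
$$
o=\hat R^\top\hat P,\quad v=\tilde b_V,\quad w=\tilde b_\Omega,\quad \varrho=|o|,\quad \beta=|v|,\quad u=v/\beta,\quad \zeta=\beta/\varrho.
$$
The terms containing $\tau$ cancel in $\dot o$, which leaves
$$
\dot o=-(\Omega+w)\times o+v+k_wz_V,\qquad \dot v=\gamma z_V,\qquad \dot w=\gamma z_\Omega. \tag{10}
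$$
Put $\mathcal H=|E|^2/2+|w|^2/(2\gamma)$ and $\Pi=-v^\top z_V$. By (4),
$$
\frac d{dt}\beta^2=-2\gamma\Pi,\qquad \dot{\mathcal H}\le-(1-q\lambda)mf^2-k_w|\tau|^2+\Pi. \tag{11}
$$

Fix $0<\eta<\min(1,B/4)$ and $H_0>0$. Through Step 5, constants may depend on both. Suppose that at a time $t_0$, with $\beta_0=\beta(t_0)$ and $\varrho_0=\varrho(t_0)$,
$$
o^\top u=h,\qquad \beta_0>\eta,\qquad H:=\mathcal H(t_0)+\frac1{\gamma\varrho_0^2}\le H_0. \tag{12}
$$
Suppose also that $\delta:=\sqrt{\gamma H}$ is sufficiently small, and note that $1/\varrho_0\le\delta$. Step 6 arranges these conditions.

From $t_0$ onward choose
$$
\Omega=-w+\frac{\beta+k_wu^\top z_V+\gamma\beta^{-1}o^\top(I-uu^\top)z_V}{|o\times u|^2}\;o\times u. \tag{13}
$$
This formula only serves to define a motion $\Omega(t)$ of the vehicle, and the observer is unchanged. By (10), it keeps $o^\top u=h$.

Let $[t_0,t_1)$ be the maximal interval on which $\beta>\eta$, $\varrho>\varrho_0/2$ and $|\Omega|<D$. Whenever the first two conditions hold,
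$$
|\Omega+w|\le C\big((1+f)/\varrho+\gamma f\big). \tag{14}
$$
A bound $\mathcal H\le CH$ implies $|w|\le C\delta$. It also bounds $E$, so that $f\le C|E|\le C\sqrt H$. By (14) it therefore implies $|\Omega|\le C\delta$. In particular, $t_1>t_0$.

Set $A=o\times v/\varrho^2$, so that $|A|\le\zeta$ and $v=h\beta o/\varrho^2+A\times o$. Since $o\times z_V=\hat R^\top\tau-z_\Omega$,
$$
\Pi\le\zeta(h|F|+|\tau|)+A^\top z_\Omega. \tag{15}
$$

**Step 3: the maneuver remains slow.** Let $Q=f^2+|\tau|^2+|w|^2$. The angular half of (5), together with $|W_\Omega|=k_w|\tau|$, gives
$$
\frac d{dt}(w^\top x_\Omega)\le-\frac{|w|^2}2+C(f^2+|\tau|^2).
$$
For a small constant $c_1$, the function $\mathcal H_1=\mathcal H+c_1w^\top x_\Omega$ lies between $\mathcal H/2$ and $3\mathcal H/2$. By (11), (15) and Young's inequality,
$$
\dot{\mathcal H}_1\le-cQ+C\zeta^2. \tag{16}
$$
Now $Q\ge c\gamma\mathcal H_1$ and $\zeta\le2B/\varrho_0$. Consequently, on $[t_0,t_1)$,
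$$
\mathcal H\le CH,\qquad f^2\le CH,\qquad |w|+|\Omega|\le C\delta. \tag{17}
$$

**Step 4: the map moves outward.** From (10), (3) and $\hat p_0=\hat P+n^{-1}\sum_i e_i$,
$$
\frac d{dt}\varrho^2=2h\beta+2k_w\hat P^\top F,\qquad
\frac d{dt}|\hat p_0|^2\ge-2\kappa\hat P^\top F-C\varrho(f^2+\lambda^2).
$$
Define $\sigma>0$ by $m\sigma^2=\kappa\varrho^2+k_w|\hat p_0|^2$. Then $|\sigma-\varrho|\le C$. The terms $\hat P^\top F$ cancel, so
$$
\dot\sigma\ge\frac{\kappa h\beta}{m\sigma}-C(f^2+\lambda^2).
$$
For a large constant $C_1$, put $\Sigma=\sigma-C_1(\mathcal H_1+\lambda^2)$. By (16) and (17),
$$
|\Sigma-\varrho|\le C,\qquad \dot\Sigma\ge(1-C\delta)\frac{\kappa h}m\,\zeta>0. \tag{18}
$$
Thus $\varrho\ge\varrho_0-C$. In view of (17), the interval can end only through $\beta=\eta$. It must end, since otherwise item 1 would be contradicted. Hence $t_1<\infty$ and $\beta(t_1)=\eta$.

On this interval $\zeta$ is comparable to $1/\Sigma$, so (18) gives $\int\zeta^3\le C\int\dot\Sigma/\Sigma^2\le C\delta$. Since $\Sigma$ increases, (16) also gives $\frac d{dt}(\mathcal H_1/\Sigma)\le-c\zeta Q+C\zeta^3$. Therefore
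$$
\int_{t_0}^{t_1}\zeta(Q+\zeta^2)\le C\delta. \tag{19}
$$

**Step 5: the bias error consumed.** Combine (3), (11) and (15) with
$$
2\zeta(hf+|\tau|)-mf^2-k_w|\tau|^2\le\Big(\frac{h^2}m+\frac1{k_w}\Big)\zeta^2=\frac{2\zeta^2}{k_w}.
$$
The result is
$$
\Pi+\dot{\mathcal H}\le\frac{2\zeta^2}{k_w}+\frac2\gamma A^\top\dot w+C(\zeta+\lambda)f^2. \tag{20}
$$
Equations (10), (14) and (17) give $|\dot o|\le C(1+\varrho f)$, and hence $|\dot A|\le C\zeta(\zeta+f)$. Integration by parts and (19) show that $|\int_t^{t_1}A^\top\dot w|\le C\delta$.

Multiply (20) by $2\gamma$ and integrate over $[t,t_1]$. Using (11), (17), (19) and $\gamma H=\delta^2$, one finds
$$
\beta(t)^2\le Y(t)^2:=\eta^2+C\delta+\frac{4\gamma}{k_w}\int_t^{t_1}\zeta^2.
$$
By (18) and $\beta\le Y$,
$$
-\dot Y=\frac{2\gamma}{k_w}\,\frac\beta Y\,\frac\zeta\varrho\le(1+C\delta)\frac\gamma\theta\,\frac{\dot\Sigma}\Sigma.
$$
Since $Y(t_0)\ge\beta_0$ and $Y(t_1)\le\eta+C\delta$, integration yields
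$$
\ln\frac{|\hat p_0(t_1)|}{\varrho_0}\ge\frac\theta\gamma(\beta_0-\eta-C\delta).
$$
Stop the vehicle at $t_1$, where $2\gamma\mathcal L\le\eta^2+C\delta^2$. Inequality (9) with $\varepsilon=\eta$ limits how far the map can return. Thus
$$
\ln\frac{C/\gamma+|\hat p_0(\infty)|}{\varrho_0}\ge\frac\theta\gamma(\beta_0-3\eta-C\delta)-\eta. \tag{21}
$$

**Step 6: starting from exact initialization.** Take $R(0)=I$ and $b_\Omega=0$.

For item 2, take $|p_0|=r>h$ and choose $b_V$ with $|b_V|=B$ and $p_0^\top b_V=hB$. For large $r$, (12) holds at $t_0=0$ with $H_0=1$, $\varrho_0=r$ and $\delta=1/r$. Use $\Delta\ge|\hat p_0(\infty)|-r$ in (21). Letting $r\to\infty$ and then $\eta\to0$ proves item 2.

For item 3, take $p_0=0$ and $b_V=B\mathbf i$, and let $\gamma$ be small. First keep the vehicle at rest for time $t_*=\gamma^{-1/2}$. The solution has $\hat R=I$, $w=\tau=0$, and
$$
\hat P=X\mathbf i,\qquad v=\beta\mathbf i,\qquad e_i=-g\mathbf i,\qquad s_i=-\varsigma\mathbf i.
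$$
With $K_*$ the first diagonal entry of $K_i$, these scalars satisfy
$$
\dot g=\beta-(K_*+nk_w)\varsigma,\qquad \dot\beta=-\gamma n\varsigma,\qquad X=g+\int_0^tK_*\varsigma.
$$
By (11), $\dot{\mathcal H}\le-cf^2+C$. Here $\mathcal H=|E|^2/2\le Cf^2$, so $\mathcal H$ and $f$ stay bounded independently of $\gamma$. It follows that $\beta=B+O(\sqrt\gamma)$ and $g,\varsigma\ge0$. Integrating the equation for $g$ shows that $ct_*\le X(t_*)\le Ct_*$.

Next use $\Omega=-D\mathbf k$ for a time of at most $\pi/D$. Since $\dot{\mathcal H}\le C$, both $\mathcal H$ and $f$ remain bounded. Hence $w=O(\sqrt\gamma)$, $v=B\mathbf i+O(\sqrt\gamma)$ and $\varrho=X(t_*)+O(1)$. Equation (10) becomes $\dot o=D\mathbf k\times o+O(1)$. Over the full half-turn, $o^\top u$ would pass from $X(t_*)$ to $-X(t_*)+O(1)$. Let $t_0$ be the first time at which it equals $h$.

Then (12) holds with $H_0$ independent of $\gamma$, while $\beta_0\to B$ and $\delta=O(\sqrt\gamma)$. Letting $\gamma\to0$ and then $\eta\to0$ in (21) proves item 3. ∎

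### C. Vanishing Velocity Noise

In this subsection $\gamma$ is fixed, and constants may depend on it.

**Theorem 2.** *Consider the observer (1)–(2) under Assumptions 1 and 2, and put $N=\limsup_{t\to\infty}\sqrt t\,|n_U(t)|$.*

1. *If $N<\infty$, then $\limsup(|E|+|\tilde b|)\le CN^2$ on every run. In particular, both errors vanish if $n_U=o(t^{-1/2})$.*
2. *If also $n_\Omega=0$, then $\liminf|\tilde b|\le GN^2$.*
3. *For every $N\in(0,\infty)$, some run has $\sqrt t\,|n_V|\to N$ and $|\tilde b|\to GN^2$.*
4. *For every $\nu\in(0,1/2)$, some run has $n_V=O(t^{-\nu})$ and $|\tilde b|\to\infty$.*

*The runs in items 3 and 4 have $n_\Omega=0$, $\hat T(0)=T(0)$ and $e\to0$. They can be chosen with $|e(0)|+|\tilde b(0)|+\sup|n_V|$ arbitrarily small and $|p_0|\le C$.*

*Proof.* **Item 1.** By (4), $\mathcal L(t)+\int_0^tf^2=O(\ln t)$. By (3), $|\hat P|\le\kappa\int_0^tf+O(\ln t)$. For every $\varepsilon$, Lemma 2 therefore applies at all large times with
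$$
\rho=t^{1/4}+\kappa\int_0^tf.
$$
Let a prime denote $t\,d/dt$, and put
$$
\sigma=\frac{\rho}{2\kappa\sqrt t},\qquad \phi=\frac{\sqrt t\,\dot\rho}\kappa=\sqrt t\,f+o(1).
$$
Then $\sigma'=(\phi-\sigma)/2$. Fix $N_1>N$ and take $\varepsilon=1/2$. Eventually (7) gives
$$
\mathcal V'\le-c\big(\phi^2+\mathcal V/\sigma^2-J\big),\qquad J=CN_1^2. \tag{22}
$$
Because $(\sigma^2)'\le(\phi^2-\sigma^2)/2$, the function $Z=\mathcal V+2c\sigma^2$, with the same $c$, satisfies
$$
Z'\le-c\big(\sigma^2+\mathcal V/\sigma^2-J\big).
$$
If $\sigma^2+\mathcal V/\sigma^2\le2J$, then $Z\le J^2+4cJ$. Otherwise $Z'\le-cJ$. Hence $Z\le J^2+4cJ$ eventually.

For $J\ge1$ this gives $\limsup\mathcal V\le CJ^2$. For $J<1$ it gives $\sigma^2\le CJ$, and (22) yields the same conclusion. Now let $N_1\downarrow N$.

**Item 2.** Suppose that $GN^2<b_1<\liminf|\tilde b|$. By (3), $|z^\top n_U|\le(f+Cf^2)|n_V|$. For small $\varepsilon$, (7) eventually gives
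$$
\mathcal V'\le\Phi(\phi)-\frac{b_1^2}{4k_w\kappa^2\sigma^2},\qquad \Phi(\phi)=N\phi-m\phi^2+C_N\varepsilon(1+\phi^2).
$$
Concavity of $\Phi$ and $\phi-\sigma=2\sigma'$ imply
$$
\big(\mathcal V-2\Phi(\sigma)\big)'\le\Phi(\sigma)-\frac{b_1^2}{4k_w\kappa^2\sigma^2}. \tag{23}
$$
The maximum of $4k_w\kappa^2\sigma^2(N\sigma-m\sigma^2)$ over $\sigma\ge0$ is $G^2N^4$, attained at $\sigma=3N/(4m)$. So for $\varepsilon=0$ the right side of (23) is negative on $(0,\infty)$. It tends to $-\infty$ at both ends, uniformly for small $\varepsilon$. It is therefore at most a negative constant when $\varepsilon$ is small. This is impossible, because $\mathcal V-2\Phi(\sigma)$ is bounded below.

**Items 3 and 4.** Fix $A>0$, $\mu\in(1/3,1/2]$ and a large $t_*$. Constants may now depend on $A$ and $\mu$, but not on $t_*$. Put
$$
S=t+t_*,\quad \varphi=AS^{-\mu},\quad h_0=\frac h{\sqrt3},\quad w=k_wh_0\varphi,\quad d=-\frac{k_wh_0\mu}{\gamma S}.
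$$
Let $g\in(0,a)$ be the unique value for which $e_i=-g\mathbf i$ gives $s_i=-(\varphi/n)\mathbf i$. Let $K_*$ be the corresponding first diagonal entry of $K_i$. Define
$$
X=\frac{2\gamma}{k_wh_0D}+g+\frac1n\int_0^tK_*\varphi,\qquad \beta=wX,\qquad
\sin\chi=\frac{\dot\beta}{\gamma\varphi}=\frac{k_wh_0}\gamma\Big(\dot X-\frac{\mu X}S\Big).
$$
By the inverse function theorem, $g/\varphi$ is a smooth function of $(a,\varphi)$, including at $\varphi=0$. Hence $|\dot X|+|\ddot X|\le C\varphi$ and $X\le CS\varphi$. Moreover, $\dot X\sim\kappa\varphi$ as $t\to\infty$. For large $t_*$, the angle $\chi$ is therefore well defined, with $|\chi|+|\dot\chi|\le C\varphi$.

Place the feature centroid at $p_0=X(0)\mathbf i-h_0\mathbf j$. Choose the motion
$$
P=p_0-d\mathbf j,\qquad R(0)=I,\qquad \Omega=\Big(\dot\chi-\frac{\gamma\cos\chi}{k_wh_0X}\Big)\mathbf k.
$$
It satisfies Assumption 1 for large $t_*$. Take $n_\Omega=0$ and
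$$
Rn_V=\big(\dot X+k_w\varphi+w(h_0+d)+\beta\sin\chi\big)\mathbf i+\beta(1-\cos\chi)\mathbf j. \tag{24}
$$
Then the following is an exact solution:
$$
\hat R=R,\qquad \hat P=X\mathbf i-(h_0+d)\mathbf j,\qquad \hat p_i=p_i+(X-X(0)-g)\mathbf i,
$$
$$
\tilde b_\Omega=w\mathbf k,\qquad R\tilde b_V=\beta(-\sin\chi\,\mathbf i+\cos\chi\,\mathbf j).
$$
To verify it, note that these values give $e_i=-g\mathbf i$, $F=-\varphi\mathbf i$, $\tau=-h_0\varphi\mathbf k$, $z_\Omega=d\varphi\mathbf k$, and
$$
W_\Omega=w\mathbf k,\qquad RW_V=\big(k_w\varphi+w(h_0+d)\big)\mathbf i+\beta\mathbf j.
$$
The attitude equation holds because $W_\Omega=\tilde b_\Omega$. The position equation is (24), and the feature equation follows from the definition of $X$. The bias equations reduce to
$$
\dot w=\gamma d\varphi,\qquad \dot\beta=\gamma\varphi\sin\chi,\qquad \beta(\dot\chi-\Omega^\top\mathbf k)=\gamma\varphi\cos\chi,
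$$
which hold by construction.

The initial errors are $O(\varphi(0))$, and $|n_V|\le C(\varphi+S\varphi^3)\le CS^{1-3\mu}$. Both are arbitrarily small for large $t_*$, and $g\to0$.

For item 3, take $\mu=1/2$ and $A=3N/(4m)$. Then $X\sim2\kappa S\varphi$ and $\sin\chi=o(\varphi)$, so
$$
|\tilde b|\to2\kappa k_wh_0A^2=GN^2,\qquad |n_V|\sim(m+k_wh_0^2)\varphi\sim Nt^{-1/2}.
$$
For item 4, take $\mu=(1+\nu)/3$. Then $n_V=O(t^{-\nu})$, while $\beta$ grows like $t^{1-2\mu}$. ∎

### D. A Body-Frame Correction

The preceding lower bounds are due to the correction (2). Consider replacing it by $W=-k_wz$. In the notation of [4], this replaces $\overline{\mathrm{Ad}}_{\hat T^{-1}}$ by $\overline{\mathrm{Ad}}_{\hat T}^{\top}$. Body-frame corrections are not new; see, for example, [14].

**Theorem 3.** *Consider (1) with $W=-k_wz$ under Assumptions 1 and 2, and let $2\gamma\mathcal L(0)\le B^2$. There are $C,c>0$, depending on $B$ but not on $p_0$ or $\gamma$, such that:*

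1. *If $n_U=0$, every $\hat p_i$ travels a total distance of at most $C/\gamma$.*
2. *If $\sup|n_U|\le c$, the innovation stays in the funnel and $\limsup|\tilde b|\le C\limsup|n_U|$.*

*Proof.* Now $|W|\le C|s|$ and $z^\top W\le0$. While $|\tilde b|\le2B$, the calculations of Lemma 1 give
$$
\dot{\mathcal L}\le-c|s|^2+C|n_U|^2,\qquad |\dot x+\tilde b|\le C(|s|+|n_U|).
$$
For a small constant $c_1$, the function $\mathcal V=\mathcal L+c_1\tilde b^\top x$ lies between $\mathcal L/2$ and $3\mathcal L/2$, and
$$
\dot{\mathcal V}\le-c(|s|^2+\gamma\mathcal V)+C|n_U|^2.
$$
For small $\sup|n_U|$, this preserves $2\gamma\mathcal V\le3B^2/2$, which implies $|\tilde b|<2B$. The inequality thus holds for all time, and item 2 follows. Without noise it gives $\frac d{dt}\sqrt{\mathcal V}\le-c\sqrt\gamma\,|s|$. Hence $\int_0^\infty|s|\le C/\gamma$, which proves item 1. ∎

## V. Numerical Illustration

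The values in this section are evaluations of the formulas above, not simulations. The example in [4] has $n=4$, $k_p=k_w=3$, $\ell=1$, and a bias of norm $B\approx0.385$. For zero initial innovation, its tuning rule gives $a_0=3.24$ and $a_\infty=0.18$. Then $q=0.51$, $\theta\approx0.345$ and $G\approx0.119$.

| Adaptation gain $\gamma$ | 200 | 1 | 0.1 | 0.01 |
|---|---|---|---|---|
| $\lim_{r\to\infty}\Delta/r$ | $6.6\times10^{-4}$ | $0.14$ | $2.8$ | $5.9\times10^{5}$ |

The fast adaptation $\gamma=200$ used in [4] keeps the amplification small, although the worst error remains proportional to $r$. Faster adaptation does not improve the critical noise gain, since $G$ is independent of $\gamma$. The extremal maneuvers are slow and long, so these values limit what can be guaranteed and do not predict typical short missions.

## VI. Conclusion

For bounded motion and the tuning of Assumption 2, two limits on improving the convergence theorem of [4] have been established. The limiting map error admits no bound independent of the inertial origin and no bound polynomial in the inverse adaptation gain; its sharp exponent is $\theta B/\gamma$. Bias convergence extends to velocity noise $o(t^{-1/2})$ and can fail at order $t^{-1/2}$. The innovation obeys its prescribed funnel in both constructions. A body-frame correction keeps the funnel, reduces the noise-free map error to $O(1/\gamma)$, and tolerates small persistent velocity noise.
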